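# The exact average cost of recursion for optimally tuned kernel estimators of the conditional extreme value index

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recursive kernel estimator of the conditional extreme value index must fix a bandwidth and a threshold for each observation when it arrives. We determine how much accuracy this can cost. The recursion uses one stepsize for its numerator and denominator. Its tuning, like that of Hill's non-recursive kernel estimator, is nonrandom and may depend on the distribution. The cost is the ratio of the two risks, averaged geometrically over sample sizes on a logarithmic scale. For the linearized mean squared error, we construct a recursion whose cost is at most $e^{4/e}/4=1.0889\ldots$ for every nondegenerate distribution, without any second-order condition or smoothness in the covariate. For some distributions, no choice of stepsizes, bandwidths and thresholds does better. The same constant is exact for the true mean squared error when the local tail exponent is bounded away from zero and infinity, the kernel is bounded away from zero on its support, and the optimal non-recursive risk tends to zero.

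**Keywords:** Stochastic approximation algorithm; tail index; relative efficiency; Hardy's inequality.

## 1 Introduction

The extreme value index measures the heaviness of a distribution tail (see De Haan and Ferreira (2006)). Its best known estimator is that of Hill (1975). When a covariate is recorded, the index becomes a function, for which Goegebeur et al. (2014) studied a kernel version of Hill's estimator. The best bandwidth and threshold change with the sample size, so this estimator must revisit old observations as new ones arrive.

Ben Khadher and Slaoui (2021) proposed to update the numerator and the denominator by stochastic approximation, and argued that the result is competitive with the non-recursive estimator. Their analysis concerns a variant in which all terms share the final threshold. Here each observation keeps the threshold it received on arrival, as in their updating formulas, so that only two numbers are stored. We ask: *over all heavy-tailed distributions, what is the most that this recursion can cost?*

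The cost of recursion has been computed when bias and variance are powers of a tuning parameter. If the optimal non-recursive risk is of order $n^{-r}$, then the best recursion with stepsize $c/n$ and polynomial tuning multiplies it by

$$C(r)=\frac14\left(\frac{4}{2-r}\right)^{2-r}.\tag{1.1}$$

For densities, see Hall and Patil (1994) and Mokkadem et al. (2009), who allow regularly varying stepsizes. The general formula, together with the optimal rescaling of the tuning parameter, is Theorem 4 of Lam et al. (2019), which builds on Glynn and Whitt (1992). On-line estimators that store more can do better (Hall and Patil (1994), Leung and Chan (2022)).

These results do not answer our question. The bias of Hill's estimator is governed by an arbitrary slowly varying function, and the risk need not behave like any power of $n$. We show that no trade-off between bias and variance is worse, on average, than the worst power law:

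$$C^*=\max_{0\le r\le1}C(r)=C(2-4/e)=\frac{e^{4/e}}4=1.0889\ldots\tag{1.2}$$

The average is the geometric mean with weights $1/n$. Numerator and denominator share their stepsize, and both estimators are tuned nonrandomly, with knowledge of the distribution. The upper bound holds for the linearized risk of every nondegenerate distribution. The matching lower bound covers arbitrary sequences of stepsizes, bandwidths and thresholds, including those that sacrifice some sample sizes to favour others. Both bounds extend to the true mean squared error when the optimal risk tends to zero and the boundedness conditions (C3) and (C4) below hold.

Section 2 constructs the estimator and states the results. Section 3 treats an explicit model which contains the extremal case, and Section 4 concludes. The proofs are in the appendix.

## 2 Construction of the estimator and asymptotic properties

### 2.1 The proposed estimator

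Let $(X_k,Y_k)$, $k\ge1$, be independent copies of $(X,Y)\in\mathbb R^d\times(0,\infty)$, and let $\bar F(y|z)=\mathbb P(Y>y|X=z)$. The model is the following.

**(C1):** For $z$ in the support of $X$, $\bar F(y|z)=y^{-1/\gamma(z)}l(y|z)$, where $\gamma(z)>0$ and $l(\cdot|z)$ is slowly varying.

We fix a point $x$ of this support and write $\gamma=\gamma(x)$. Let $K$ be a bounded density supported in the unit ball, and $K_h=h^{-d}K(\cdot/h)$. For $\theta=(h,t)\in(0,1]\times[1,\infty)$, set

$$Z_k(\theta)=K_h(x-X_k)\mathbb 1_{\{Y_k>t\}},\qquad q(\theta)=\mathbb EZ_1(\theta),\qquad \xi_k(\theta)=\frac{Z_k(\theta)\,[\ln(Y_k/t)-\gamma]}{q(\theta)}.$$

Let $\Theta$ be the set of pairs with $q(\theta)>0$ and $\mathbb E\xi_1(\theta)^2<\infty$. Denote by $\mu(\theta)$ and $v(\theta)$ the mean and the variance of $\xi_1(\theta)$.

**The class of recursive estimators:**

A *schedule* is a nonrandom sequence of pairs $\theta_k=(h_k,t_k)\in\Theta$ and of stepsizes $\beta_1=1$, $\beta_k\in(0,1)$ for $k\ge2$. It defines

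$$a_n=(1-\beta_n)a_{n-1}+\beta_nZ_n(\theta_n)\ln(Y_n/t_n),\qquad b_n=(1-\beta_n)b_{n-1}+\beta_nZ_n(\theta_n),\tag{2.1}$$

and $\widehat\gamma_n=a_n/b_n$, with $0/0=0$.

Ben Khadher and Slaoui (2021) allow different stepsizes in the two recursions. With moving thresholds this can shift the target. For instance, let $Y$ be exactly Pareto and independent of $X$, keep $h$ fixed, and take $t_k=k^a$ and stepsizes $c/n$ and $c'/n$, with $c,c'>a/\gamma>0$. Lemma 2 of Mokkadem et al. (2009) then gives

$$\frac{\mathbb Ea_n}{\mathbb Eb_n}\to\gamma\,\frac{1-a/(c'\gamma)}{1-a/(c\gamma)}.$$

We therefore consider only a common stepsize.

Put $\pi_k=\beta_k/\prod_{j=2}^k(1-\beta_j)$, so that $\beta_k=\pi_k/\sum_{j\le k}\pi_j$. Then

$$\widehat\gamma_n=\frac{\sum_{k\le n}\pi_kZ_k(\theta_k)\ln(Y_k/t_k)}{\sum_{k\le n}\pi_kZ_k(\theta_k)}.\tag{2.2}$$

Write $w_k=\pi_kq(\theta_k)$, $v_k=v(\theta_k)$ and $\mu_k=\mu(\theta_k)$. The *linearized risk* is

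$$R_n=\frac{\mathbb E(a_n-\gamma b_n)^2}{(\mathbb Eb_n)^2}=\frac{\sum_{k\le n}w_k^2v_k+\left(\sum_{k\le n}w_k\mu_k\right)^2}{\left(\sum_{k\le n}w_k\right)^2}.\tag{2.3}$$

Hill's non-recursive kernel estimator $\widetilde\gamma_n(\theta)$ is (2.2) with all $\pi_k=1$ and all $\theta_k=\theta$. Its pair $\theta$ may be chosen afresh for each sample size. For real $m>0$, define

$$R_m^*=\inf_{\theta\in\Theta}\left\{\frac{v(\theta)}m+\mu(\theta)^2\right\},\qquad G(m)=mR_m^*.$$

We exclude degenerate cases by the following condition.

**(C2):** $\Theta$ is not empty and $R_1^*>0$.

Then $G$ is positive, nondecreasing and concave, and $G(m)/m$ is nonincreasing.

**Construction of the proposed schedule:**

The $k$th observation is treated as if it belonged to a sample of a larger size $m_k$.

- (i) Set $m_1=2$. For $k\ge2$, let $m_k$ be the unique solution $m>2$ of
$$k\,G(m)\,\frac{m-2}{m+2}=(k-1)\,G(m_{k-1}).\tag{2.4}$$
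- (ii) Choose any $\theta_k\in\Theta$ such that $v_k+m_k\mu_k^2\le(1+1/k)\,G(m_k)$.
- (iii) Take $\beta_k=q(\theta_k)^{-1}\big/\sum_{j\le k}q(\theta_j)^{-1}$, which makes all the $w_k$ equal.

By Lemma 1 in the appendix, $m_k$ is well defined and

$$\lambda_k:=\frac{m_k+2}k\in[2,4],\qquad r_k:=2-\frac4{\lambda_k}\in[0,1].$$

### 2.2 Asymptotic results

For a sequence $(u_n)$, we use the geometric mean

$$\langle u_n\rangle_N=\exp\left(\sum_{n\le N}\frac{\ln u_n}n\Big/\sum_{n\le N}\frac1n\right),$$

which gives asymptotically equal weight to each order of magnitude of the sample size.

**Theorem 1** *(Upper bound for an arbitrary distribution)*

*Let (C1) and (C2) hold. There is an absolute constant $c_0$ such that the proposed schedule satisfies, for all integers $1\le N_1\le N_2$,*

$$\sum_{n=N_1}^{N_2}\frac1n\ln\frac{R_n}{R_n^*}\le\sum_{n=N_1}^{N_2}\frac{\ln C(r_n)}n+c_0.\tag{2.5}$$

Since $\ln C(r_n)=4\lambda_n^{-1}\ln\lambda_n-\ln4$ and $\lambda^{-1}\ln\lambda\le1/e$, we obtain the following corollary.

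**Corollary 1** *Under (C1) and (C2), the proposed schedule satisfies $\limsup_{N}\langle R_n/R_n^*\rangle_N\le C^*$.*

The proof of Theorem 1 uses only the pairs $(v,|\mu|)$. It therefore applies to any family of estimators that are sample means, such as kernel density estimators. One may also replace $v$ and $|\mu|$ by their suprema over a class of distributions.

The next theorem shows that the same rule finds the best constant for each regularly varying risk with exponent in $(0,1)$ and bias of constant sign.

**Theorem 2** *(Regularly varying risk)*

*Let (C1) and (C2) hold, and suppose that $m\mapsto R_m^*$ is regularly varying with index $-r$, where $r\in[0,1)$.*

1. *The proposed schedule satisfies $m_n/n\to4/(2-r)$ and $\limsup_nR_n/R_n^*\le C(r)$.*
2. *If $r>0$ and $\mu$ does not change sign on $\Theta$, then every schedule satisfies $\liminf_N\langle R_n/R_n^*\rangle_N\ge C(r)$.*

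We now turn to the true errors

$$MSE_n=\mathbb E(\widehat\gamma_n-\gamma)^2,\qquad MSE_n^*=\inf_{\theta\in\Theta}\mathbb E(\widetilde\gamma_n(\theta)-\gamma)^2.$$

Two further conditions control the random denominators.

**(C3):** There are constants $0<\alpha_0\le\alpha_1<\infty$ such that, for $y\ge1$ and $z$ in the support of $X$,

$$\bar F(y|z)=\bar F(1|z)\exp\left(-\int_1^y\frac{\alpha(u|z)}u\,du\right),\qquad\alpha_0\le\alpha(u|z)\le\alpha_1.$$

**(C4):** There is $c_K>0$ such that $K(u)\ge c_K\sup K$ whenever $K(u)>0$.

**Theorem 3** *(Mean squared error)*

*Let (C1)–(C4) hold and suppose that $R_n^*\to0$. Then $MSE_n^*\sim R_n^*$. Moreover, Corollary 1 and both parts of Theorem 2, under their respective assumptions, remain true with $MSE_n/MSE_n^*$ in place of $R_n/R_n^*$.*

Together with Proposition 1 below, these results answer our question.

**Corollary 2** *(Exact cost of recursion)*

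*In every dimension $d$,*

$$\max_{\text{distribution}}\ \inf_{\text{schedule}}\ \limsup_{N\to\infty}\left\langle\frac{R_n}{R_n^*}\right\rangle_N=\frac{e^{4/e}}4,$$

*where the maximum is over the distributions satisfying (C1) and (C2). If $K$ satisfies (C4), the same equality holds for $MSE_n/MSE_n^*$, with the maximum over the distributions satisfying (C1)–(C3) and $R_n^*\to0$.*

## 3 Illustration

### 3.1 The model

Let $X$ be uniform on the unit ball centred at $x$. Let $\bar F(\cdot|z)$ be given by (C3), with $\bar F(1|z)=1$ and

$$\alpha(y|z)=\frac1\gamma\left(1-c_1\|z-x\|^\nu-c_2\,y^{\rho/\gamma}\right),\tag{3.1}$$

where $\nu>0$, $\rho<0$, $c_1\ge0$, $c_2>0$ and $c_1+c_2<1$. Thus $\gamma(z)=\gamma/(1-c_1\|z-x\|^\nu)$, and $\rho$ is the second-order parameter at $x$.

**Proposition 1** *The model (3.1) satisfies (C1)–(C3), and $\mu>0$ on $\Theta$. As $m\to\infty$, $m^rR_m^*$ has a finite positive limit, where*

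$$r=\frac2{2+d/\nu+1/|\rho|}\quad\text{if }c_1>0,\qquad r=\frac2{2+1/|\rho|}\quad\text{if }c_1=0.$$

*The proposed stepsize satisfies $n\beta_n\to1+r/(2|\rho|)$.*

### 3.2 Results

When $c_1>0$, the extremal exponent $r=2-4/e$ is obtained for

$$\frac d\nu+\frac1{|\rho|}=\frac{4-e}{e-2}.$$

This equation has solutions in every dimension, which gives the lower bound in Corollary 2. When the covariate has no effect, the worst case is $\rho=-(e-2)/(4-e)\approx-0.56$.

Table 1 shows that ordinary parameter values come close to the worst case. The stepsize exceeds $1/n$ because it must compensate for the decreasing probability of an exceedance.

| Model | $\rho$ | $r$ | $\lim m_n/n$ | $\lim n\beta_n$ | $C(r)$ |
|---|---|---|---|---|---|
| $c_1=0$ | $-1/2$ | $1/2$ | 2.667 | 1.500 | 1.0887 |
| $c_1=0$ | $-1$ | $2/3$ | 3.000 | 1.333 | 1.0817 |
| $c_1=0$ | $-2$ | $4/5$ | 3.333 | 1.200 | 1.0602 |
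| $c_1>0$, $d=\nu=1$ | $-1/2$ | $2/5$ | 2.500 | 1.400 | 1.0830 |
| $c_1>0$, $d=\nu=1$ | $-1$ | $1/2$ | 2.667 | 1.250 | 1.0887 |
| $c_1>0$, $d=\nu=1$ | $-2$ | $4/7$ | 2.800 | 1.143 | 1.0883 |

Table 1: Tuning and exact cost in the model (3.1), computed from Theorem 2 and Proposition 1.

## 4 Conclusion

When both estimators are optimally tuned, the recursion (2.1) increases the linearized risk of Hill's kernel estimator by less than 8.9% in geometric mean, for every nondegenerate distribution. The constant $e^{4/e}/4$ cannot be lowered.

Two questions remain open. We have bounded the ratio by $C^*+o(1)$ at every sample size only for the regularly varying risks of Theorem 2, and have not determined the best such constant for arbitrary distributions. We have also not treated data-driven schedules. Choosing the threshold from the data has a cost of its own, even without recursion (Carpentier and Kim (2015)).

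## A Proofs

We begin with three lemmas. The first describes the sequence $(m_k)$.

**Lemma 1** *Under (C2), the sequence $(m_k)$ is well defined and nondecreasing, and $\max(k,2k-2)\le m_k\le4k-2$. With $\Gamma=\ln G$ and an absolute constant in the remainder,*

$$\Gamma(m_k)-\Gamma(m_{k-1})=\frac{1-r_k}k+O(k^{-2}),\qquad k\ge2.\tag{A.1}$$

**Proof of Lemma 1** The bounds hold for $k=1$. Assume them for $k-1$, and let $f(m)$ be the left side of (2.4). This function is continuous and strictly increasing on $[2,\infty)$, with $f(2)=0$. Since

$$f(4k-2)=(k-1)G(4k-2)\ge(k-1)G(m_{k-1}),$$

there is a unique solution, and $m_k\le4k-2$. Since $m_{k-1}\le4k-6$,

$$f(m_{k-1})\le\frac{k(k-2)}{k-1}G(m_{k-1})\le(k-1)G(m_{k-1}),$$

so $m_k\ge m_{k-1}$. The lower bound is clear for $k=2$. For $k\ge3$, it follows from

$$f(2k-2)=(k-2)G(2k-2)\le(k-1)G(2k-4)\le(k-1)G(m_{k-1}).$$

Finally, (2.4) gives

$$\Gamma(m_k)-\Gamma(m_{k-1})=\ln\left(1-\frac1k\right)-\ln\left(1-\frac4{k\lambda_k}\right).$$

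This proves (A.1) for $k\ge3$. For $k=2$, the left side lies in $[0,\ln3]$. ∎

The second lemma is the main step of the lower bound.

**Lemma 2** *Let $r\in(0,1)$, and let $w,v,\mu$ be nonnegative functions on $(0,\infty)$, constant on each interval $(k-1,k]$. Suppose that $v(s)+m\mu(s)^2\ge m^{1-r}$ for all $m>0$ whenever $w(s)>0$. Set*

$$R(s)=\frac{\int_0^sw^2v+\left(\int_0^sw\mu\right)^2}{\left(\int_0^sw\right)^2},$$

*with $R(s)=\infty$ if the denominator vanishes. Then, for $0<s_1<s_2$,*

$$\int_{s_1}^{s_2}\min\{\ln(s^rR(s)),3\}\,\frac{ds}s\ge\ln C(r)\,\ln\frac{s_2}{s_1}-e.$$

**Proof of Lemma 2** Define

$$W=\int_0^sw,\qquad V=\frac1r\int_0^sw^2v,\qquad B=\frac1{\sqrt{1-r}}\int_0^sw\mu.$$

Since $3>\ln C(r)$, we may restrict attention to the half-line on which $W>0$. Where $w>0$, the assumption forces $v,\mu>0$, and the choice $m=(1-r)v/(r\mu^2)$ gives $(v/r)^r(\mu^2/(1-r))^{1-r}\ge1$. Hence

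$$W'\le(V')^{r/2}(B')^{1-r}.\tag{A.2}$$

Introduce

$$U=V+(1-r)B^2,\qquad M=\frac{W^{2/r}}{U\,B^{2(1-r)/r}},\qquad\zeta=\frac V{B^2},\qquad\chi=\frac{\zeta+1}{\zeta+1-r}.$$

By (A.2) and Hölder's inequality, $W\le V^{r/2}B^{1-r}s^{r/2}$, so $0\le M\le s$. Differentiation gives

$$\frac r2\frac{M'}M=\frac{W'}W-\frac r2\frac{V'}U-(1-r)\frac{\chi B'}B,$$

while (A.2) can be written as

$$\frac{W'}W\le\left(\frac{V'}U\right)^{r/2}\left(\frac{\chi B'}B\right)^{1-r}\left(\frac{\chi^{-2(1-r)/r}}M\right)^{r/2}.$$

The weighted arithmetic-geometric mean inequality now yields $M'\le\chi^{-2(1-r)/r}$. Put $c_r=(2/(2-r))^{2(1-r)/r}$, and note that $c_r\le e$. We have shown that

$$c_rM'\le H(\zeta):=\left(\frac{2(\zeta+1-r)}{(2-r)(\zeta+1)}\right)^{2(1-r)/r}\le e.\tag{A.3}$$

On the other hand, $R=M^{-r}(1-r+r\zeta)(\zeta+1-r)^{-r}$ and $C(r)^{1/r}=c_r/(2-r)$. Therefore

$$\frac1r\ln\frac{s^rR}{C(r)}=\ln\frac s{c_rM}-1+\Phi(\zeta)\ge\Phi(\zeta)-\frac{c_rM}s,\tag{A.4}$$

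where

$$\Phi(\zeta)=1+\frac1r\ln(1-r+r\zeta)-\ln\frac{\zeta+1-r}{2-r}.$$

We claim that $\Phi\ge H$ on $(0,\infty)$. With $Q(\zeta)=\zeta(\zeta+1)/(2(1-r+r\zeta))$, differentiation in $\zeta$ gives

$$\frac{H'}H=\frac{2(1-r)}{(\zeta+1-r)(\zeta+1)},\qquad\Phi'-H'=\frac{H'}H\,(Q-H),\qquad\frac{Q'}Q=\frac1{\zeta+1}+\frac{1-r}{\zeta(1-r+r\zeta)}.$$

Each of the two terms of $Q'/Q$ is at least $H'/(2H)$, so $Q/H$ is nondecreasing. Since $Q(1)=H(1)=\Phi(1)=1$, the function $\Phi-H$ attains its minimum $0$ at $\zeta=1$. This proves the claim.

Set $\Psi(s)=H(\zeta(s))-c_rM(s)/s$. By (A.4) and the claim, $\ln(s^rR)\ge\ln C(r)+r\Psi$. The right side is at most $\ln C^*+e<3$, so it is also a lower bound for $\min\{\ln(s^rR),3\}$. Finally, (A.3) gives $\Psi/s\ge c_r(M/s)'$. Since $0\le M/s\le1$, the integral of $\Psi/s$ over any interval is at least $-e$. ∎

The third lemma compares the two risks. Consider the ratio (2.2) formed from any finite nonempty set of indices, and denote it by $\widehat\gamma$, with risks $R$ and $MSE$. Put

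$$\omega_k=\pi_kZ_k(\theta_k),\quad L_k=\ln(Y_k/t_k),\quad J_k=\pi_kh_k^{-d}\sup K,\quad p_k=\mathbb P(\omega_k>0),\quad W=\sum_k w_k.$$

Call $k$ *active* if $\omega_k>0$. Under (C4), an active index satisfies $c_KJ_k\le\omega_k\le J_k$.

Let $\mathcal F$ be the $\sigma$-algebra generated by the variables $X_k$ and $\mathbb 1_{\{Y_k>t_k\}}$. Under (C3), given $\mathcal F$, the active $L_k$ are independent, with second moments at most $2/\alpha_0^2$ and densities at most $\alpha_1$. Their variances are thus at least $\sigma^2=1/(12\alpha_1^2)$. It follows that

$$w_k^2v_k\ge\sigma^2\,\mathbb E\omega_k^2,\qquad\mathbb E\left[(\widehat\gamma-\gamma)^2\,\middle|\,\mathcal F\right]\ge\sigma^2\left(\frac{\max_k\omega_k}{\sum_k\omega_k}\right)^2,\tag{A.5}$$

the second inequality holding when some index is active.

**Lemma 3** *Let (C3) and (C4) hold.*

1. *As $R\to0$, $MSE\le(1+o(1))R$, uniformly in the indices, weights and pairs.*
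2. *If $\max_kJ_k\le\eta W$ with $\eta\le1$, then $MSE\ge R/(1+3\sqrt\eta)^2$.*

**Proof of Lemma 3** Let $\bar b=\sum\omega_k/W$ and $D=\sum\omega_k(L_k-\gamma)/W$. Then $R=\mathbb ED^2$ and $D=(\widehat\gamma-\gamma)\bar b$.

1. For a sum $S$ of independent nonnegative variables $S_k$, one has $\mathbb P(S\le\mathbb ES-\epsilon)\le\exp(-\epsilon^2/(2\sum\mathbb ES_k^2))$ (Maurer (2003)). By (A.5), $\sum\mathbb E\omega_k^2/W^2\le R/\sigma^2$. Moreover, $\bar b$ is $\mathcal F$-measurable and $\mathbb E[(\widehat\gamma-\gamma)^2|\mathcal F]\le\gamma^2+2/\alpha_0^2$. Splitting according to whether $\bar b>1-\epsilon$, we get
$$MSE\le\frac R{(1-\epsilon)^2}+\left(\gamma^2+\frac2{\alpha_0^2}\right)\exp\left(-\frac{\epsilon^2\sigma^2}{2R}\right).$$
It remains to take $\epsilon=R^{1/4}$.

2. Write $D=\mathbb ED+\sum d_k$ and $\bar b-1=\sum e_k$. The pairs $(d_k,e_k)$ are independent and centred, with $|e_k|\le\eta$ and $\sum\mathbb Ee_k^2\le\eta$. Expanding the product and using the Cauchy–Schwarz inequality,
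$$\mathbb E\Big[\Big(\sum d_k\Big)^2\Big(\sum e_k\Big)^2\Big]\le\sum\mathbb E(d_k^2e_k^2)+3\sum\mathbb Ed_k^2\sum\mathbb Ee_k^2\le4\eta R.$$
Hence $\|D(\bar b-1)\|_2\le3\sqrt{\eta R}$, and
$$R=\mathbb E[(\widehat\gamma-\gamma)D\bar b]\le\sqrt{MSE}\,(1+3\sqrt\eta)\sqrt R.$$
This proves the second part. ∎

**Proof of Theorem 1** Set

$$V_n=\sum_{k\le n}v_k,\quad B_n=\sum_{k\le n}|\mu_k|,\quad S_n=V_n+B_n^2,\quad A_n=V_n+2B_n^2,\quad P_n=nG(m_n).$$

As the $w_k$ are equal, $R_n\le S_n/n^2$. For $k\le n$, step (ii) and Lemma 1 give $v_k\le2G(m_n)$ and $\mu_k^2\le2G(m_n)/k$. Thus $V_n\le2P_n$ and $B_n^2\le8P_n$. Since $G(m_n)\le4G(n)$,

$$0\le A_n/P_n\le18,\qquad R_n\le40R_n^*.\tag{A.6}$$

*Step 1: a weighted Hardy inequality.* We adapt Elliott's telescoping proof of Hardy's inequality (see Hardy et al. (1952), Theorem 326). For $k\ge2$,

$$A_k-A_{k-1}=v_k+2\mu_k^2+4B_{k-1}|\mu_k|\le v_k+m_k\mu_k^2+\frac{4B_{k-1}^2}{m_k-2}.$$

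We have $B_{k-1}^2=A_{k-1}-S_{k-1}$, and (2.4) reads $P_k=P_{k-1}(m_k+2)/(m_k-2)$. Dividing by $P_k$ and using step (ii), we obtain

$$\frac{A_k}{P_k}\le\frac{A_{k-1}}{P_{k-1}}-\frac{4S_{k-1}}{(m_k+2)P_{k-1}}+\frac1k+\frac1{k^2}.$$

Take $k=n+1$ and note that $1/k+1/k^2\le1/n$. With $u_n=4S_n/((m_{n+1}+2)G(m_n))$, this gives

$$\frac{\ln u_n}n\le\frac{u_n-1}n\le\frac{A_n}{P_n}-\frac{A_{n+1}}{P_{n+1}}.$$

From now on, sums over $n$ run from $N_1$ to $N_2$, and the constants in $O(\cdot)$ are absolute. By (A.6), $\sum n^{-1}\ln u_n\le18$. Moreover,

$$\frac{R_n}{R_n^*}\le\frac{S_n}{nG(n)}=u_n\,\frac{n+1}n\,\frac{\lambda_{n+1}}4\,\frac{G(m_n)}{G(n)}.$$

Since $\lambda_n\in[2,4]$, shifting its index changes the weighted sum of logarithms by $O(1)$. Therefore

$$\sum\frac1n\ln\frac{R_n}{R_n^*}\le\sum\frac1n\ln\frac{\lambda_n}4+\sum\frac{\Gamma(m_n)-\Gamma(n)}n+O(1).\tag{A.7}$$

*Step 2: the effect of tuning for a larger sample.* The last sum in (A.7) equals $\int\varphi\,d\Gamma$, where

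$$\varphi(s)=\sum\frac1n\,\mathbb 1_{\{n<s\le m_n\}}.$$

The function $\varphi$ vanishes outside $(N_1,m_{N_2}]$, and it is at most $1+\ln4$ because $m_n\le4n$. As $\Gamma(m_{N_1})-\Gamma(N_1)\le\ln4$, the interval $(N_1,m_{N_1}]$ contributes $O(1)$.

If $s\in(m_{k-1},m_k]$, the monotonicity of $(m_n)$ shows that only indices $k\le n<m_k$ contribute to $\varphi(s)$. Hence $\varphi(s)\le\ln\lambda_k+1/k$. Since $\Gamma$ is nondecreasing, (A.1) yields

$$\int\varphi\,d\Gamma\le\sum\frac{(1-r_n)\ln\lambda_n}n+O(1).$$

We insert this in (A.7). Since $\ln(\lambda_n/4)+(1-r_n)\ln\lambda_n=\ln C(r_n)$, (2.5) follows. ∎

**Proof of Theorem 2** The function $G$ is concave and regularly varying with index $1-r$. Comparing its right derivative with difference quotients gives

$$mG'(m)/G(m)\to1-r.\tag{A.8}$$

**1.** By (A.1) and (A.8), $\ln(m_k/m_{k-1})=(1-r_k+o(1))/((1-r)k)$. Hence

$$\ln\frac{\lambda_k}{\lambda_{k-1}}=\frac{r-r_k+o(1)}{(1-r)k}.$$

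Fix $\epsilon>0$. Beyond some index $k_0$, the inequality $r_k>r+\epsilon$ implies $\ln(\lambda_{k-1}/\lambda_k)\ge\epsilon/(2k)$, and so $r_{k-1}>r+\epsilon$. If it held for arbitrarily large $k$, iterating back to $k_0$ would contradict $\lambda_k\in[2,4]$. The inequality $r_k<r-\epsilon$ is excluded in the same way. Thus $r_k\to r$, that is, $m_k/k\to\lambda=4/(2-r)$.

For $\tau>0$, the definition of $G$ and step (ii) give

$$(\tau-1)m_k\mu_k^2\ge G(\tau m_k)-(1+1/k)G(m_k).$$

Letting $k\to\infty$, and then $\tau\to1$ from each side, we find $m_k\mu_k^2/G(m_k)\to1-r$, and therefore $v_k/G(m_k)\to r$. Thus

$$v_k=(r\lambda^{1-r}+o(1))\,G(k),\qquad\mu_k^2=((1-r)\lambda^{-r}+o(1))\,G(k)/k.$$

Karamata's theorem (Bingham et al. (1987)) states that $\sum_{k\le n}f(k)\sim nf(n)/(1+a)$ when $f$ is regularly varying with index $a>-1$. It gives

$$\frac{R_n}{R_n^*}\le\frac{S_n}{nG(n)}\to\frac{r\lambda^{1-r}}{2-r}+\frac{4(1-r)\lambda^{-r}}{(2-r)^2}=C(r).$$

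**2.** Since (2.3) is unchanged when all the $\mu_k$ change sign, we may assume $\mu_k\ge0$. We prove a stronger statement, which is needed for Theorem 3. Let $R_n$ be given by (2.3) with arbitrary weights $w_k\ge0$, and $R_n=\infty$ if $W_n=\sum_{k\le n}w_k=0$. Set $\ell_n=\min\{\ln(R_n/R_n^*),3\}$. We show that

$$\liminf_{N\to\infty}\frac1{\ln N}\sum_{n\le N}\frac{\ell_n}n\ge\ln C(r).\tag{A.9}$$

Each $\ell_n$ is finite, because when $W_n>0$,

$$W_n^2R_n\ge G(1)\sum_{k\le n}w_k^2.\tag{A.10}$$

Fix an integer $T\ge2$ and a small $\epsilon\in(0,(1-r)/2)$. The constants in $O(\epsilon)$ below depend only on $r$. Choose $r'\in(r,r+\epsilon)$ with $(T\epsilon^{-2/r})^{r'-r}\le1+\epsilon$. For a large integer $N$, put

$$N_0=\epsilon^{2/r}N,\qquad\kappa=N_0^{r'-1}G(N_0).$$

By (A.8), $m^{r'-1}G(m)$ is nondecreasing on $[N_0,\infty)$. Together with regular variation, this gives

$$G(m)\ge\kappa m^{1-r'}\quad(m\ge N_0),\qquad R_n^*\le(1+2\epsilon)\kappa n^{-r'}\quad(N<n\le TN).\tag{A.11}$$

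Call an index $k$ *coarse* if $v_k+m\mu_k^2<\kappa m^{1-r'}$ for some $m>0$. By (A.11), such an $m$ is smaller than $N_0$, whereas the reverse inequality holds at $N_0$. Subtracting the two inequalities and using the concavity of $m^{1-r'}$, we get

$$\mu_k^2\ge(1-r')\kappa N_0^{-r'}\ge(1-r')\epsilon^{-2}\kappa N^{-r'}.\tag{A.12}$$

Apply Lemma 2 with exponent $r'$ to the functions equal on $(k-1,k]$ to

$$w=w_k\mathbb 1_{\{k\text{ not coarse}\}},\qquad v=v_k/\kappa,\qquad\mu=\mu_k/\sqrt\kappa.$$

Let $N<n\le TN$ and $s\in(n-1,n]$. We claim that

$$\min\{\ln(s^{r'}R(s)),3\}\le\ell_n+O(\epsilon).\tag{A.13}$$

This is trivial unless $R_n\le e^3R_n^*$. In that case, (A.11), (A.12) and the bound $\sum_{k\le n}w_k\mu_k\le W_n\sqrt{R_n}$ show that the coarse indices $k\le n$ have total weight $O(\epsilon)W_n$. By (A.10) and $R_n^*\to0$, we also have $w_n\le\epsilon W_n$ for large $N$. Hence $\int_0^sw\ge(1-O(\epsilon))W_n$. Deleting terms can only decrease the numerator of (2.3), so $\kappa R(s)\le(1+O(\epsilon))R_n$. With (A.11), this proves (A.13).

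Now $\ell_n\le3$ and $0\le\ln\frac n{n-1}-\frac1n\le\frac1{n(n-1)}$. Lemma 2 and (A.13) therefore give, for large $N$ and every integer $N'\in(N,TN]$,

$$\sum_{N<n\le N'}\frac{\ell_n}n\ge(\ln C(r)-O(\epsilon))\ln\frac{N'}N-3.$$

Summing over consecutive windows of ratio $T$, we see that the left side of (A.9) is at least $\ln C(r)-O(\epsilon)-3/\ln T$. It remains to let $\epsilon\to0$ and $T\to\infty$. ∎

**Proof of Theorem 3**

*The non-recursive estimator.* Part 1 of Lemma 3 gives $MSE_n^*\le(1+o(1))R_n^*\to0$. Conversely, let $p=\mathbb P(Z_1(\theta)>0)$. By (A.5) and Jensen's inequality applied to the number of active indices,

$$\mathbb E(\widetilde\gamma_n(\theta)-\gamma)^2\ge\frac{\min(\sigma^2,\gamma^2)}{(1+np)^2}.$$

Thus $np\to\infty$ along any asymptotically optimal sequence of pairs. Part 2 of Lemma 3 applies with $\eta=1/(c_Knp)$, and yields $MSE_n^*\ge(1-o(1))R_n^*$.

*The upper bounds.* For the proposed schedule, $R_n\to0$ by (A.6). Hence $MSE_n\le(1+o(1))R_n$ by Lemma 3. This transfers Corollary 1 and Part 1 of Theorem 2.

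*The lower bound.* Let the assumptions of Part 2 of Theorem 2 hold, and take any schedule. Terms with a large weight that are rarely active can make $R_n$ much larger than $MSE_n$, so we first remove them.

Divide the indices into the groups $I_j=\{k:2^{j-1}<J_k\le2^j\}$, $j\in\mathbb Z$. *Discard* $k\in I_j$ if $\sum_{i\in I_j,\,i\le k}p_i\le1$. This choice does not depend on $n$. Since $w_k\le J_kp_k$, the discarded indices of $I_j$ have total weight at most $2^j$. Let $R_n'$ be (2.3) with the discarded weights set to zero.

We show that for every $\epsilon\in(0,1/2)$ there is $\delta>0$, independent of $n$, such that

$$MSE_n\le\delta\quad\Longrightarrow\quad MSE_n\ge(1-2\epsilon)R_n'.\tag{A.14}$$

Suppose that $MSE_n\le\delta<\gamma^2/2$. Then $\sum_{k\le n}p_k>\epsilon$, since otherwise $\widehat\gamma_n=0$ with probability at least $1/2$. Let $j$ be the largest integer such that

$$\sum_{k\le n}p_k\mathbb 1_{\{J_k>2^{j-1}\}}>\epsilon.$$

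Call $k\le n$ *light* if $J_k\le2^j$, and *heavy* otherwise. The $p_k$ of the heavy indices sum to at most $\epsilon$, so all heavy indices are discarded. Let $W^\circ$, $R^\circ$ and $MSE^\circ$ refer to the ratio formed from the light indices. With probability at least $1-\epsilon$ no heavy index is active, and this event is independent of the light observations. Hence

$$MSE_n\ge(1-\epsilon)MSE^\circ.$$

Put $\eta=2^j/W^\circ$. With probability at least $1-e^{-\epsilon}\ge\epsilon/2$, some index with $J_k>2^{j-1}$ is active, and then $\max_k\omega_k\ge c_K2^{j-1}$. By Markov's inequality, outside an event of probability at most $\epsilon/4$, at most eight heavy indices are active and the light $\omega_k$ sum to at most $8W^\circ/\epsilon$. Consequently, (A.5) gives

$$\delta\ge MSE_n\ge\frac{\epsilon\sigma^2}4\left(8+\frac{16}{c_K\epsilon\eta}\right)^{-2}.$$

Thus $\eta$ is as small as we wish when $\delta$ is small.

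The discarded light indices have total weight at most $\sum_{i\le j}2^i=2\eta W^\circ$. Since the $\mu_k$ have the same sign, $R_n'\le R^\circ/(1-2\eta)^2$. Part 2 of Lemma 3 now yields

$$MSE_n\ge(1-\epsilon)\left(\frac{1-2\eta}{1+3\sqrt\eta}\right)^2R_n',$$

which proves (A.14).

For large $n$ we have $e^3R_n^*\le\delta$, so (A.14) implies

$$\ln\frac{MSE_n}{R_n^*}\ge\min\left\{\ln\frac{R_n'}{R_n^*},3\right\}+\ln(1-2\epsilon).$$

We apply (A.9) to $R_n'$, use $MSE_n^*\sim R_n^*$, and let $\epsilon\to0$. ∎

**Proof of Proposition 1** Conditions (C1) and (C3) follow from (3.1), which gives

$$\bar F(t|z)=t^{-(1-c_1\|z-x\|^\nu)/\gamma}\exp\left(c_2(1-t^{\rho/\gamma})/|\rho|\right).$$

The first inequality of (A.5), which does not use (C4), and the Cauchy–Schwarz inequality give

$$v(h,t)\ge\frac{\sigma^2}{\mathbb P(Y>t)}\ge\sigma^2t^{\alpha_0}.\tag{A.15}$$

In particular, (C2) holds.

Given $X=z$ and $Y>t$, the variable $L=\ln(Y/t)$ has a survival function $S$ with $e^{-u/\gamma}\le S(u)\le e^{-\alpha_0u}$. Under this conditional law,

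$$\mathbb EL-\gamma=\int_0^\infty S(u)\left[1-\gamma\alpha(te^u|z)\right]du\ge\gamma c_1\|z-x\|^\nu+\frac{\gamma c_2}{1-\rho}\,t^{\rho/\gamma}.$$

As $z\to x$ and $t\to\infty$, dominated convergence shows that the two sides are equivalent and that $\mathbb E(L-\gamma)^2\to\gamma^2$. Since $\bar F(t|z)$ is nondecreasing in $\|z-x\|$, Chebyshev's association inequality gives

$$\mu(h,t)\ge\mu_0(h,t):=\gamma c_1h^\nu\int\|u\|^\nu K(u)\,du+\frac{\gamma c_2}{1-\rho}\,t^{\rho/\gamma}>0.\tag{A.16}$$

Suppose that $c_1>0$. When $h\to0$, $t\to\infty$ and $h^\nu\ln t\to0$, the preceding formulas give, for some constants $c_3,c_4>0$,

$$\mu\sim\mu_0,\qquad v\sim v_0:=c_3h^{-d}t^{1/\gamma},\qquad q\sim c_4t^{-1/\gamma}.\tag{A.17}$$

The substitution $h=m^{-r/(2\nu)}h'$, $t=m^{r\gamma/(2|\rho|)}t'$ turns $v_0+m\mu_0^2$ into $m^{1-r}(v_0+\mu_0^2)(h',t')$. The function $v_0+\mu_0^2$ is strictly convex and coercive in $(\ln h',\ln t')$. It therefore has a unique minimizer, with value $\kappa>0$. Using this minimizer in (A.17) shows that $G(m)\le(\kappa+o(1))m^{1-r}$.

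Conversely, consider any pairs with $v+m\mu^2=O(m^{1-r})$. By (A.16), $h^\nu=O(m^{-r/2})$ and $t\to\infty$. By (A.15), $\ln t=O(\ln m)$. Hence (A.17) applies to these pairs. It follows that $G(m)\sim\kappa m^{1-r}$, and that asymptotically optimal pairs converge, after the substitution, to the unique minimizer.

With Part 1 of Theorem 2, this shows that $q(\theta_k)$ is equivalent to a constant multiple of $k^{-r/(2|\rho|)}$. Step (iii) then gives $n\beta_n\to1+r/(2|\rho|)$.

If $c_1=0$, then (A.17) holds as $t\to\infty$, uniformly in $h\le1$, and the best bandwidth is $h=1$. The same argument applies in the single variable $t$. ∎

## References

- Ben Khadher, F. and Slaoui, Y. (2021). The stochastic approximation method for recursive kernel estimation of the conditional extreme value index. Preprint, hal-03145485.
- Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge: Cambridge University Press.
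- Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica*, **25**, 1133–1144.
- De Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. New York: Springer.
- Glynn, P. W. and Whitt, W. (1992). The asymptotic efficiency of simulation estimators. *Oper. Res.*, **40**, 505–520.
- Goegebeur, Y., Guillou, A. and Schorgen, A. (2014). Nonparametric regression estimation of conditional tails: the random covariate case. *Statistics*, **48**, 732–755.
- Hall, P. and Patil, P. (1994). On the efficiency of on-line density estimators. *IEEE Trans. Inform. Theory*, **40**, 1504–1512.
- Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd edition. Cambridge: Cambridge University Press.
- Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.*, **3**, 1163–1174.
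- Lam, H., Zhang, X. and Zhang, X. (2019). Enhanced balancing of bias-variance tradeoff in stochastic estimation: a minimax perspective. arXiv:1902.04673.
- Leung, M. F. and Chan, K. W. (2022). On nonparametric estimation in online problems. arXiv:2209.05399.
- Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, **4**, Article 15.
- Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density. *J. Statist. Plann. Inference*, **139**, 2459–2478.
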